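# Peer Behavioral Cloning Using a Single Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Peer behavioral cloning (PeerBC) learns an expert's policy from corrupted demonstrations without knowing the corruption rates. The main theorem of Wang, Guo, Zhu and Liu bounds its error by a quantity of order $N^{-1/2}$, for every peer weight and with no dependence on the policy class. In that generality the statement is false. We give a short proof of a corrected theorem, based on the fact that the peer term only moves one scalar threshold. The only result the proof uses is Hoeffding's inequality. The same argument gives the faster rate $N^{-1}$. It therefore yields the original inequality, with its original constant, beyond an explicit sample size whenever a certain margin is positive. We show that neither restriction can be removed.

## 1 Introduction

A learner that copies an unreliable demonstrator may copy the mistakes too. Wang, Guo, Zhu and Liu [1] address this with PeerBC, which rewards agreement with the demonstrations and subtracts $\xi$ times the agreement on randomly re-paired states and actions. Their main result, Theorem 1 of [1], concerns two actions, flip rates with $e_++e_-<1$, and $N$ independent demonstrations. It asserts that, with probability at least $1-\delta$, the learned policy $\hat\pi$ has error

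$$
R(\hat\pi)\le \frac{1+\xi}{1-e_+-e_-}\sqrt{\frac{2\log(2/\delta)}{N}}. \tag{1}
$$

**We do not prove (1) without further conditions, because it is false.** For a rich policy class no learner satisfies it, even without noise. For some weights $\xi$, PeerBC converges to a wrong policy even when there are only two states.

Our contributions are the following. (i) We prove a corrected bound, valid for all $N$ and $\delta$, by a short direct argument. (ii) We deduce (1) exactly as printed when a margin $\kappa$ is positive and $N$ exceeds an explicit value. (iii) We show that the margin condition is necessary, and that the required sample size has the right dependence on the size of the policy class. The reinforcement learning results of [1] are outside our scope.

### 1.1 Related Work

**Peer Loss.** The closest result is Theorem 5 of Liu and Guo [2], which states (1) for classification at one calibrated weight $\xi=\alpha^*$. Their route has three parts: invariance of the expected peer loss under noise (their Lemma 2), calibration of the weight (their Theorem 4), and a passage from expected to empirical risk. The last part needs a complexity term, as our Proposition 1 shows. It must also deal with peer terms that reuse the data. Our proof needs no invariance lemma, no calibration theorem and no deviation bound for a sum over pairs. This comparison is based on the main texts of [1, 2]; their supplementary proofs were not available to us.

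**Learning with Noisy Labels.** The ingredients of our argument are known. Natarajan et al. [3] observed that class-conditional noise shifts the optimal decision threshold. Bakshi and Maity [4, Lemma D.1] reduced the empirical peer risk with $\xi=1$ to a single weighted sum, and identity (3) below is a variant of theirs. Bounding the chance that each wrong hypothesis beats the target goes back to Angluin and Laird [5]. Restricting the comparison to points of disagreement is the standard source of fast rates [6, 7]; a recent short version for plain agreement appears in [8, Appendix A.1]. What we add is the reduction of PeerBC, with a general weight and the factor $1+\xi$, to this classical comparison.

**Imitating a Noisy Expert.** Sriraman et al. [9] study trajectories in which corrupted actions change the later states, and obtain offline bounds that depend on the horizon. We stay with the independent samples and one-step error of [1].

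## 2 Behavioral Cloning from Weak Demonstrations

### 2.1 Overview of the Model

The actions are $+1$ and $-1$, and a policy is a map from states to actions. States $s_1,\dots,s_N$ are drawn from a fixed distribution, and the clean expert $\pi_E$ chooses $a_i=\pi_E(s_i)$. The learner sees i.i.d. pairs $(s_i,\tilde a_i)$. Given $s_i$, the action is flipped with probability $e_+$ if $a_i=+1$ and with probability $e_-$ if $a_i=-1$. Throughout, $\eta=1-e_+-e_->0$.

**Learning Goal.** We want a policy with small error $R(\pi)=\mathbb P(\pi(s)\ne\pi_E(s))$ on a fresh state. The learner searches a class $\Pi$. We assume $\pi_E\in\Pi$, since (1) bounds the error itself and has no approximation term.

### 2.2 The PeerBC Objective

With the 0-1 loss and a weight $\xi\ge0$, objective (3) of [1] evaluated on the dataset is

$$
\hat J(\pi)=-\frac1N\sum_{i}\mathbf 1\{\pi(s_i)\ne\tilde a_i\}+\frac{\xi}{N^2}\sum_{j,k}\mathbf 1\{\pi(s_j)\ne\tilde a_k\}. \tag{2}
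$$

The double sum is the expectation over independent uniform peer indices. PeerBC returns any maximizer $\hat\pi$ of $\hat J$ over $\Pi$. Section 4.1 also treats the variant that samples the peer indices.

## 3 Overview of the Idea: The Peer Term Is a Threshold

Let $\hat m=\frac1N\sum_i\tilde a_i$. Substituting $\mathbf 1\{u\ne v\}=(1-uv)/2$ into (2) gives

$$
\hat J(\pi)=\frac{\xi-1}{2}+\frac1{2N}\sum_i\pi(s_i)(\tilde a_i-\xi\hat m).
$$

With $I_\pi=\{i:\pi(s_i)\ne a_i\}$, it follows that

$$
N\bigl(\hat J(\pi_E)-\hat J(\pi)\bigr)=\sum_{i\in I_\pi}a_i(\tilde a_i-\xi\hat m). \tag{3}
$$

**Intuition.** Ordinary cloning compares the noisy action with $0$, and PeerBC compares it with $\xi\hat m$. Given the clean action, the noisy action has mean $\mu_+=1-2e_+$ or $\mu_-=2e_--1$. The threshold should separate these two numbers. With $m=\mathbb E\tilde a_1$, define the *margin*

$$
\kappa=\min\{\mu_+-\xi m,\ \xi m-\mu_-\}. \tag{4}
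$$

Write $p=\mathbb P(a_1=+1)$, so that $m=\eta(2p-1)+e_--e_+$. Since $\mu_+-\mu_-=2\eta$, we have $\kappa\le\eta$, with equality exactly when $\xi m=e_--e_+$. We call this the *calibrated* case. It includes $\xi=1$ with balanced actions, $\xi=0$ with symmetric noise, and the weight $\alpha^*=1-\eta(2p-1)/m$ of [2].

At $\xi=1$ we have $\kappa=2\eta\min\{p,1-p\}$. This weight gives a positive margin whenever the expert uses both actions.

**Toy Example.** Take two equally likely states with opposite expert actions, all four policies, $e_+=0$ and $e_-=2/3$. Then $\mu_-=1/3$, $\mu_+=1$ and $m=2/3$, so $\kappa>0$ exactly when $1/2<\xi<3/2$. At $\xi=0.2$ the threshold tends to $2/15$, which is below both means. By the law of large numbers PeerBC eventually plays $+1$ in both states. Its error is then $1/2$, contrary to (1).

## 4 PeerBC: The Error Bound

### 4.1 Recovering the Expert

**Theorem 1.** *Let $\Pi$ be finite with $\pi_E\in\Pi$, let $\xi\ge0$, and suppose $\kappa>0$. For $N\ge1$ and $\delta\in(0,1)$, put*

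$$
B=\frac{1+\xi}{\kappa}\sqrt{\frac{2\log\bigl((|\Pi|+1)/\delta\bigr)}{N}}.
$$

*With probability at least $1-\delta$, every maximizer of (2) satisfies $R(\hat\pi)\le\min\{B,\,2B^2\}$.*

In the calibrated case, $R(\hat\pi)\le B$ is (1) with $|\Pi|+1$ in place of $2$ inside the logarithm. The second bound decays faster, so it eventually absorbs both the class size and any loss of margin.

**Corollary 1.** *Under the hypotheses of Theorem 1, inequality (1) holds as printed, with probability at least $1-\delta$, whenever*

$$
N\ge\frac{8(1+\xi)^2\eta^2}{\kappa^4}\cdot\frac{\log^2\bigl((|\Pi|+1)/\delta\bigr)}{\log(2/\delta)}. \tag{5}
$$

Appendix A.1 proves both statements from (3). They cover every class containing $\pi_E$ on a finite state space.

**Extension.** If $\kappa>0$, then for each $\delta$ inequality (1) also holds for all large $N$ in two further settings. One is an infinite class of finite VC dimension. The other is a finite class with one sampled peer pair per demonstration. Appendix B gives the details, which the main proof does not use.

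### 4.2 Why Are the Conditions Needed?

The first obstruction applies to every learner, so it does not depend on how peers are drawn or ties are broken.

**Proposition 1.** *Fix any flip rates and integers $1\le M\le2N$. There are a distribution on finitely many states and a class $\Pi$ of $2^M$ policies, each using both actions with probability $1/2$, such that every learner satisfies*

$$
\mathbb P\Bigl(R(\hat\pi)>\frac{M}{16N}\Bigr)\ge\frac17\qquad\text{for some }\pi_E\in\Pi.
$$

For a concrete counterexample, take no noise, $\xi=1$, $\delta=0.1$, $N=1536$ and $M=2N$. This instance is calibrated. The right side of (1) is below $1/8$, yet the error exceeds $1/8$ with probability at least $1/7$.

More generally, for $\xi=1$ and $\delta<1/7$, inequality (1) fails on a calibrated instance whenever

$$
\frac M2\le N\le\frac{\eta^2M^2}{2048\log(2/\delta)}.
$$

So the order $\log^2|\Pi|$ in (5) cannot be improved. The second obstruction is specific to PeerBC.

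**Proposition 2.** *Suppose $0<p<1$, and let $\Pi$ be a finite class containing $\pi_E$ and both constant policies. If $\kappa\le0$, there is $r>0$ such that, for any choice of maximizers,*

$$
\liminf_{N\to\infty}\mathbb P\bigl(R(\hat\pi)\ge r\bigr)\ge\frac12.
$$

For these instances and any fixed $\delta<1/2$, Corollary 1 and Proposition 2 give an exact answer: **the guarantee (1) holds for all sufficiently large $N$ if and only if $\kappa>0$.** Appendix A.3 also shows that $\kappa$ cannot be replaced by $\eta$ in the definition of $B$.

## 5 Conclusion

With two actions, PeerBC is ordinary cloning with an estimated threshold. This reduces its analysis to one sample mean and the noise on each competitor's mistakes. The factor $1+\xi$ comes from dividing the margin between these two sources of error. Our analysis is limited to two actions and independent demonstrations.

## References

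[1] J. Wang, H. Guo, Z. Zhu and Y. Liu. Policy learning using weak supervision. *NeurIPS*, 2021. arXiv:2010.01748.

[2] Y. Liu and H. Guo. Peer loss functions: Learning from noisy labels without knowing noise rates. *ICML*, 2020. arXiv:1910.03231.

[3] N. Natarajan, I. S. Dhillon, P. Ravikumar and A. Tewari. Learning with noisy labels. *NIPS*, 2013.

[4] S. Bakshi and S. Maity. Bayes classifier cannot be learned from noisy responses with unknown noise rates. arXiv:2304.06574, 2023.

[5] D. Angluin and P. Laird. Learning from noisy examples. *Machine Learning*, 2:343–370, 1988.

[6] P. Laird. *Learning from Good and Bad Data*. Kluwer, 1988.

[7] P. Massart and É. Nédélec. Risk bounds for statistical learning. *Annals of Statistics*, 34:2326–2366, 2006.

[8] *Sample–memory tradeoffs for one-pass learning with noisy labels*. Preprint, arXiv:2612.50783.

[9] V. Sriraman, P. Liu, D. Hsu and A. Block. Behavior cloning is not all you need: The optimality of on-policy distillation for noisy expert feedback. arXiv:2606.30923, 2026.

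[10] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[11] A. Ehrenfeucht, D. Haussler, M. Kearns and L. Valiant. A general lower bound on the number of examples needed for learning. *Information and Computation*, 82:247–261, 1989.

[12] S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: A survey of some recent advances. *ESAIM: Probability and Statistics*, 9:323–375, 2005.

## Appendix A: Analysis of PeerBC

### A.1 Proof of Theorem 1 and Corollary 1

We use Hoeffding's inequality [10]. If $Z_1,\dots,Z_n$ are independent and centered, and each lies in an interval of length $2$, then $\mathbb P(\sum_iZ_i\ge n\theta)\le e^{-n\theta^2/2}$ for $\theta>0$. This also holds trivially for $n=0$.

*Proof of Theorem 1.* Put $\theta=\kappa/(1+\xi)\le1$ and $x=\theta^2/2$, so that $e^{-NxB^2}=\delta/(|\Pi|+1)$. We may assume $B<1$.

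By Hoeffding's inequality, $|\hat m-m|\le\theta$ except with probability $2e^{-Nx}\le2e^{-NxB^2}$. On this event, with $Z_i=a_i(\mu_{a_i}-\tilde a_i)$, definition (4) gives

$$
a_i(\tilde a_i-\xi\hat m)=a_i(\mu_{a_i}-\xi m)-\xi a_i(\hat m-m)-Z_i\ \ge\ \kappa-\xi\theta-Z_i=\theta-Z_i .
$$

A maximizer $\pi$ makes (3) nonpositive, and so satisfies

$$
\sum_{i\in I_\pi}Z_i\ge\theta|I_\pi|. \tag{6}
$$

Now fix any $\pi\in\Pi$ and write $R=R(\pi)$. Given the states, $I_\pi$ is fixed and Hoeffding's inequality applies to the $Z_i$. Since $|I_\pi|$ is binomial with parameters $N$ and $R$, the probability of (6) is at most

$$
\mathbb E\,e^{-x|I_\pi|}=(1-R+Re^{-x})^N
=\exp\Bigl(-N\int_0^x\frac{R\,du}{R+(1-R)e^u}\Bigr)
\le\exp\Bigl(-\frac{NxR}{2-R}\Bigr), \tag{7}
$$

where we used $e^u\le e^{1/2}<2$.

At most $|\Pi|-1$ policies have $R/(2-R)>B^2$. By a union bound, none of them is a maximizer, except with probability $(2+|\Pi|-1)e^{-NxB^2}=\delta$. Finally, $R/(2-R)\ge\max\{R^2,R/2\}$ on $[0,1]$, which gives both bounds. ∎

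*Proof of Corollary 1.* After squaring and rearranging, the statement that $2B^2$ is at most the right side of (1) is exactly (5). ∎

### A.2 Proof of Proposition 1

This is the classical unseen-points construction [11], with the points doubled to balance the actions.

The states are pairs $(j,v)$ with $j\in\{0,\dots,M\}$ and $v$ an independent uniform sign. Each $j\ge1$ has probability $1/(2N)$, and $j=0$ has the remaining mass. The class consists of the policies $\pi_\sigma(j,v)=\sigma_jv$, where $\sigma_0=1$ and $\sigma_1,\dots,\sigma_M\in\{\pm1\}$.

Draw the expert uniformly from this class. Each $j\ge1$ is absent from the sample with probability at least $1/2$. When it is absent, $\sigma_j$ is still a uniform sign given the data and the learner's randomness. The learner then errs at each of $(j,\pm1)$ with probability $1/2$.

Let $w=M/(2N)$, and let $W\le w$ be the mass of the learner's errors on states with $j\ge1$. We have shown that $\mathbb EW\ge w/4$ on average over experts, and hence for some fixed expert. For that expert,

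$$
\frac w4\le\frac w8+\frac{7w}8\,\mathbb P\Bigl(W>\frac w8\Bigr).
$$

Since $R(\hat\pi)\ge W$, the claim follows. ∎

### A.3 Proof of Proposition 2

After exchanging the names of the actions if necessary, assume $\mu_+\le\xi m$. Let $h_i=\mathbf 1\{a_i=+1\}$, let $\hat p$ be their average, and put

$$
T_i=h_i(\tilde a_i-\xi m)-\xi p(\tilde a_i-m).
$$

By (3), the expert's advantage over the constant policy $-1$ is

$$
\Delta=\frac1N\sum_ih_i(\tilde a_i-\xi\hat m)=\frac1N\sum_iT_i-\xi(\hat p-p)(\hat m-m).
$$

The last term is $O(1/N)$ in probability. The $T_i$ are bounded and i.i.d., with mean $p(\mu_+-\xi m)\le0$.

They are not almost surely zero. If $\xi=0$, then $T_i=\pm1$ when $h_i=1$. If $\xi>0$, then $T_i\ne0$ when $h_i=0$, because $\mu_-<m<\mu_+$ forces $|m|<1$.

If their mean is negative, the law of large numbers gives $\mathbb P(\Delta<0)\to1$. If it is zero, their variance is positive and the central limit theorem gives $\mathbb P(\Delta<0)\to1/2$.

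Policies with zero error almost surely tie with $\pi_E$, so none is a maximizer when $\Delta<0$. Take $r$ to be the smallest positive error in $\Pi$. ∎

**The margin must enter the bound.** In the toy example with $\xi=1/2$, we have $\kappa=0$. By the proof above, for each large $N$ a constant policy strictly beats the expert with probability above $0.4$. For fixed $N$ there are finitely many datasets, their law does not depend on $\xi$, and the scores are continuous in $\xi$. The same statement therefore holds for some $\xi\in(1/2,1)$, where $\kappa>0$.

Thus, at arbitrarily large $N$, the error can be at least $1/2$ with probability above $0.4$, although $\kappa>0$, $|\Pi|=4$ and $\eta=1/3$. Theorem 1 would be false with $\eta$ in place of $\kappa$ in $B$.

## Appendix B: Extensions

Assume throughout that $\pi_E\in\Pi$ and $\kappa>0$. Both bounds below are $o(N^{-1/2})$ for fixed $\delta$, so each implies (1) for all large $N$.

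### B.1 Classes of Finite VC Dimension

Let $\Pi$ have VC dimension $d$ and satisfy the usual measurability conditions. Sauer's lemma says that $\Pi$ has at most $\Gamma=(2N+1)^d$ restrictions to any $2N$ states. The relative deviation inequality of Vapnik and Chervonenkis [12, Theorem 5.1] gives, for $u>0$,

$$
\mathbb P\Bigl(\exists\pi\in\Pi:\ R(\pi)-|I_\pi|/N>u\sqrt{R(\pi)}\Bigr)\le4\Gamma e^{-Nu^2/4}.
$$

Put $\theta=\kappa/(1+\xi)$ and $L=\log(7\Gamma/\delta)$. We claim that $R(\hat\pi)\le8L/(N\theta^2)$ with probability at least $1-\delta$. We may assume $N\theta^2/2\ge L$.

Given the states, there are at most $\Gamma$ distinct sets $I_\pi$. Each one of size above $2L/\theta^2$ satisfies (6) with probability at most $e^{-L}$. Also $\mathbb P(|\hat m-m|>\theta)\le2e^{-L}$. Hence $|I_{\hat\pi}|\le2L/\theta^2$ except with probability $3\Gamma e^{-L}$.

Take $u^2=4L/N$ and use $u\sqrt R\le(R+u^2)/2$. Except with total probability $7\Gamma e^{-L}=\delta$,

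$$
R(\hat\pi)\le\frac{2|I_{\hat\pi}|}{N}+\frac{4L}{N}\le\frac{8L}{N\theta^2}. \qquad ∎
$$

### B.2 Sampled Peers

Let $\Pi$ be finite. Replace the average over all pairs in (2) by the average over $N$ independent uniform pairs $(j_i,k_i)$. We claim that Theorem 1 holds with

$$
B=\frac{1+3\xi}{\kappa}\sqrt{\frac{2\log(2|\Pi|/\delta)}{N}}.
$$

Again assume $B<1$, and put $\theta=\kappa/(1+3\xi)$ and $x=\theta^2/2$. For a fixed $\pi$, let $K=|I_\pi|$ and

$$
V_i=\tfrac12\bigl(\pi_E(s_{j_i})-\pi(s_{j_i})\bigr)\tilde a_{k_i},\qquad
D=\sum_{i=1}^N\bigl(V_i-\mathbb E[V_i\mid\text{data}]\bigr).
$$

Sampling subtracts $\xi D$ from the right side of (3). Since $\kappa-\xi\theta=\theta+2\xi\theta$, on the event $|\hat m-m|\le\theta$ a maximizer must satisfy either (6) or $D\ge2\theta K$.

Bernstein's inequality states that a sum of independent centered variables, each bounded in absolute value by $b$ and with total variance at most $v$, reaches $t>0$ with probability at most $\exp(-t^2/(2v+2bt/3))$. Given the data, it applies to $D$ with $b=2$ and $v=K$. Thus

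$$
\mathbb P(D\ge2\theta K\mid\text{data})\le\exp\Bigl(-\frac{2\theta^2K}{1+4\theta/3}\Bigr)\le e^{-xK},
$$

which is also true when $K=0$. So (7) bounds the probability of each of the two events. The union bound of Appendix A.1 now has $2+2(|\Pi|-1)=2|\Pi|$ terms, each at most $e^{-NxB^2}=\delta/(2|\Pi|)$. ∎
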